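\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb}

\def\eop{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Exact Speed Thresholds for On-line Preemptive Scheduling of Unrelated
Machines Using Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with integer release times are to be scheduled, with preemption and
migration, on unrelated machines. The processing times of a job become known at
its release. We ask how fast the machines of an on-line algorithm must be to
keep up with an off-line schedule, in the worst case over all numbers of
machines. Fix any finite list of job classes, each with a release time, an
integer deadline for the off-line schedule and an integer deadline for the
on-line algorithm. We prove that the least sufficient speed is exactly the
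optimum of a polynomial-size linear program that depends only on this list. A
primal solution gives a deterministic polynomial-time algorithm. A dual solution
gives a random instance with processing times $1$ and $\infty$ that defeats
every slower algorithm, even a randomized one. The algorithm works under
arbitrary packing constraints on the processing rates, so no such system needs
more speed than unit jobs with eligibility constraints. We then obtain exact
competitive ratios for two standard objectives. For the maximum weighted flow
time, with weights in a known range of ratio $\Delta$, ratio $c$ is achievable
with speed $s$ if and only if $(s-q)\,c\,(1+c)^{q-1}\ge\Delta$ for some integer
$q\ge1$. For the makespan we find the best ratio at every speed, and show that
$e$ is the least speed that matches the off-line optimum.
\end{abstract}

\section{Introduction}

Preemptive scheduling of unrelated machines is a classical application of linear
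programming (LP). There are $n$ jobs and $m$ machines. Job $j$ has an integer
{\em release time} $r_j\ge0$ and a rational {\em processing time} $p_{ij}>0$ on
machine $i$. We put $p_{ij}=\infty$ if the machine cannot process the job. A
schedule may interrupt a job and resume it on any machine. It may not start a
job before its release, run a job on two machines at once, or run two jobs on
one machine at once. If the machines have {\em speed} $s$, then $t$ time units
on machine $i$ perform the portion $st/p_{ij}$ of job $j$. The {\em completion
time} $C_j$ is the moment at which these portions add up to 1.

Lawler and Labetoulle \cite{ll78} minimized the makespan of simultaneously
released jobs by a linear program that distributes the jobs among the machines.
Vakhania \cite{vak} asked what remains of this method when jobs are released at
different times. He showed that for several programs with one assignment
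variable per job and machine, no optimal solution need agree with an optimal
schedule. He also proposed a procedure that builds a schedule from left to
right, admitting each job at its release. If the whole instance is known, the
difficulty can be removed by using separate variables for each interval between
consecutive release times, as \cite{ll78} does for due dates. But the solution
for an early interval then depends on jobs released much later. So it remains to
understand what any left-to-right procedure can achieve without that knowledge.

An {\em on-line} algorithm learns of job $j$, and of all its data, at time
$r_j$. We give it machines of speed $s$ and compare it with off-line schedules
of speed 1. It is {\em $c$-competitive} if its objective value is always at most
$c$ times the off-line optimum. For a randomized algorithm we take the expected
value on a fixed instance. Throughout the paper a guarantee must hold for every
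number of machines.

Our main result is that this question, too, is answered by a linear program. A
{\em calendar} is a list of job classes, known in advance. Each class has a
release time, an off-line deadline and an on-line deadline, all integer. The
algorithm has to meet the on-line deadlines whenever some schedule of speed 1
meets the off-line ones. Equal deadlines give the usual feasibility problem, and
unequal ones describe a permitted lateness. For every finite calendar we show
that the least sufficient speed is the optimum of a linear program whose size is
polynomial in that of the calendar (Theorem \ref{main}). The program mentions
neither machines nor processing times. Its optimum is attained by a
deterministic algorithm, and randomization cannot improve on it. The algorithm
also works under arbitrary packing constraints on the processing rates, whereas
the lower bound uses only $p_{ij}\in\{1,\infty\}$. Hence, for every calendar,
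unit jobs with eligibility constraints form a hardest system of this kind.

We apply this result to two objectives. In both cases our algorithms are not
told the optimal value. The first is the {\em maximum weighted flow time}
$\max_j w_j(C_j-r_j)$. If the weights lie in a known range of ratio $\Delta$,
the least speed that permits ratio $c$ is
\begin{equation}\label{sigma}
\sigma(\Delta,c)=\min_{q=1,2,\dots}\left(q+\frac{\Delta}{c(1+c)^{q-1}}\right)
\end{equation}
(Theorem \ref{flow}). For equal weights and speed $1+\varepsilon$ the best ratio
is thus exactly $1/\varepsilon$. For a fixed speed $s>1$ it grows like
$\Delta^{1/(\lceil s\rceil-1)}$. The same formula holds for the maximum stretch
and, with $c=1$, for hard deadlines; there $\Delta$ is the ratio of the known
range of job sizes or window lengths. The second objective is the makespan. We
find its best ratio at every speed (Theorem \ref{makespan}). The ratio is
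$1/s+1/2$ for $s\le1$, and it equals 1 if and only if $s\ge e$.

Let us briefly recall the closest earlier work. On identical machines the
makespan can be minimized on-line \cite{hl}, and speed $2-1/m$ suffices to meet
all feasible deadlines \cite{pstw}. For unrelated machines, the best published
makespan ratio that we know is 2, from the batching method of Shmoys, Wein and
Williamson \cite{sww}. Anand et al. \cite{abfgk} gave ratio $2/\varepsilon$ at
speed $1+\varepsilon$ for the maximum flow time. They also proved that no
constant speed gives a constant ratio for arbitrary weights, or for the maximum
stretch. Ebenlendr, Jawor and Sgall \cite{ejs} expressed an optimal competitive
ratio by a linear program in a different model, with uniform machines and jobs
presented in a list. G\"unther et al. \cite{gmmw} approximate optimal ratios for
several problems with release times, including the preemptive makespan on a
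fixed number of unrelated machines. The constant $e$ is also the best
deterministic ratio for the maximum speed of a single processor \cite{bkp}. As
in that paper, our algorithms in Sections 4 and 5 rest on bounding the jobs
whose windows lie in an interval that moves with the current time. Lower bounds
that gradually reveal which machines will be needed go back at least to Azar,
Naor and Rom \cite{anr}.

\section{Off-line linear programs}

Let $z=(z_j)$ be a non-negative vector of job portions. We denote by
$\Lambda(z)$ the optimum of the following program of Lawler and Labetoulle, in
which the variables with $p_{ij}=\infty$ are omitted.

\medskip
\noindent Minimize $C$\\
Subject to
\[
\sum_j x_{ij}p_{ij}\le C\ \ \mbox{for all } i,\qquad
\sum_i x_{ij}p_{ij}\le C\ \ \mbox{and}\ \ \sum_i x_{ij}=z_j\ \ \mbox{for all } j,
\qquad x\ge0.
\]
It is proved in \cite{ll78} that the portions $z$ of already released jobs can
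be processed in time $\lambda$ at speed 1 if and only if $\Lambda(z)\le\lambda$,
and that such a schedule can be found in polynomial time. At speed $s$ the
condition becomes $\Lambda(z)\le s\lambda$. For $\alpha,\beta\ge0$ we clearly
have
\begin{equation}\label{norm}
\Lambda(\alpha z+\beta z')\le\alpha\Lambda(z)+\beta\Lambda(z'),\qquad
\Lambda(z)\le\Lambda(z')\ \mbox{ if } z\le z'.
\end{equation}
Write ${\bf 1}_X$ for the indicator vector of a job set $X$. If some schedule of
speed 1 processes all jobs of $X$ inside a time interval $I$, then
\begin{equation}\label{window}
\Lambda({\bf 1}_X)\le|I|.
\end{equation}

Suppose next that the jobs have release times and deadlines. Cut the time axis
at all of these times into intervals $I_1,\dots,I_H$. The deadlines can be met
at speed 1 if and only if there are vectors $z^1,\dots,z^H\ge0$ with
\begin{equation}\label{offline}
\Lambda(z^u)\le|I_u|,\qquad \sum_u z^u_j=1,\qquad
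z^u_j=0\ \mbox{ unless $I_u$ lies in the window of $j$}.
\end{equation}
This is again a linear program.

Two of our algorithms are described by {\em rates}. At time $t$ they choose a
vector $z(t)$, supported on the released jobs, with $\Lambda(z(t))\le s$. Job
$j$ is complete when the integral of $z_j$ reaches 1. The rates will change only
finitely often, and they are turned into a schedule as follows. At an integer
time $t$ we know that no further job arrives before $t+1$, so we can compute the
rates up to that time. We cut $[t,t+1)$ at every change of rates and at every
completion. On a piece of length $\lambda$ with rates $z$ we process the
portions $\lambda z$ by the method of \cite{ll78}. This delays no completion.
Here and below, time allotted to a finished job is left idle.

The guarantees of our algorithms use nothing about the machines except the
meaning of $\Lambda$ and the properties (\ref{norm}). They therefore hold in any
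system where the feasible rate vectors form a down-closed polytope, provided
that its restriction to the released jobs and the sizes of those jobs are known.
This is the clairvoyant version of the model of Im, Kulkarni and Munagala
\cite{ikm}. It includes preemptive open shops and scheduling with several shared
resources.

\section{A linear program for on-line scheduling}

A {\em calendar} $K$ is a non-empty list of classes. Class $k$ is given by
non-negative integers $(r_k,d_k,D_k)$ with $r_k<d_k$ and $r_k<D_k$. An instance
is {\em admissible} if
\begin{itemize}
\item every job belongs to some class $k$ and is released at time $r_k$, and
\item some schedule of speed 1 completes every job by the {\em off-line
deadline} $d_k$ of its class.
\end{itemize}
A class may contain any number of jobs, with arbitrary processing times. An
on-line algorithm knows $K$ and learns the class of a job at its release. It
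{\em succeeds} if it completes every job by the {\em on-line deadline} $D_k$ of
its class.

Let $K$ be finite. Let $\tau_0<\dots<\tau_H$ be the distinct numbers among the
$r_k$, $d_k$ and $D_k$. For $u=1,\dots,H$ put $I_u=[\tau_{u-1},\tau_u)$ and
$\lambda_u=\tau_u-\tau_{u-1}$. The intervals available to class $k$ off-line and
on-line are, respectively,
\[
W_k=\{u: I_u\subseteq[r_k,d_k)\},\qquad V_k=\{u: I_u\subseteq[r_k,D_k)\}.
\]

The idea of the algorithm is as follows. At the start of each interval $I_a$ it
computes an off-line schedule $S^a$ for all jobs released so far, ignoring the
work that it has already done. From then on it runs scaled copies of parts of
$S^a$. The variable $g_{auv}$, defined for $a\le v$, is the factor with which
the part of $S^a$ lying in $I_u$ is copied into $I_v$. The variable $y_{ka}$ is
a portion of every job of class $k$ that the copies of $S^a$ are certain to
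perform in time. This leads to the linear program LP$(K)$:

\medskip
\noindent Minimize $s$\\
Subject to
\begin{align}
&\sum_{a=1}^{v}\sum_{u=1}^H\lambda_u\,g_{auv}\le s\lambda_v,
   && v=1,\dots,H,\label{p1}\\
&y_{ka}\le\sum_{v\in V_k,\ v\ge a}g_{auv},
   && k\in K,\ a\in V_k,\ u\in W_k,\label{p2}\\
&\sum_{a\in V_k}y_{ka}\ge1, && k\in K,\label{p3}\\
&g\ge0,\quad y\ge0.\nonumber
\end{align}
The program is feasible and bounded. We denote its optimum by $s(K)$.

\begin{Theorem}\label{main}
Let $K$ be a finite calendar.

\noindent{\rm(i)} There is a deterministic on-line algorithm with speed $s(K)$
that succeeds on every admissible instance. Its running time is polynomial in
the sizes of $K$ and of the instance.

\noindent{\rm(ii)} For all $0<s<s(K)$ and $\delta>0$ there is a random
admissible instance, with $p_{ij}\in\{1,\infty\}$, on which every on-line
algorithm with speed $s$ succeeds with probability at most $\delta$. This holds
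even if the algorithm is randomized and may run a job on several machines at
once. The off-line deadlines of the instance can always be met without
preemption.
\end{Theorem}
We prove the two parts in the next two subsections.

\subsection{Scheduling from a primal solution}

Proof of part (i). Fix an optimal solution of LP$(K)$. At time $\tau_{a-1}$,
solve (\ref{offline}) for the jobs released by that time, with their off-line
deadlines. A solution $z^{a1},\dots,z^{aH}$ exists because the instance is
admissible. During $I_v$ process the portions
\[
\sum_{a=1}^v\sum_{u=1}^H g_{auv}\,z^{au}.
\]
This vector is known at the start of $I_v$ and involves only released jobs. By
(\ref{norm}) and (\ref{p1}) its $\Lambda$-value is at most $s(K)\lambda_v$, so
it fits into $I_v$.

Consider a job $j$ of class $k$. For every $a\in V_k$ it has been released by
time $\tau_{a-1}$, and hence $\sum_{u\in W_k}z^{au}_j=1$. By (\ref{p2}) and
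(\ref{p3}), the portion allotted to it before time $D_k$ is at least
\[
\sum_{a\in V_k}\ \sum_{u\in W_k}z^{au}_j\sum_{v\in V_k,\ v\ge a}g_{auv}
\ \ge\ \sum_{a\in V_k}y_{ka}\ \ge\ 1.
\]
Since $H<3|K|$, we solve polynomially many linear programs of polynomial
size.\eop

{\bf Example 1.} Let $K$ consist of the classes $(0,2,2)$ and $(1,2,2)$. Take
$g_{111}=g_{121}=2/3$, $g_{212}=1/3$ and $g_{222}=1$. During $[0,1)$ the
algorithm performs two thirds of every known job. During $[1,2)$ it runs the
second half of $S^2$ in full, and the first half scaled by $1/3$. All jobs are
then complete, so $s(K)\le4/3$.\eop

\subsection{Hard instances from a dual solution}

Associate non-negative variables $\rho_v$, $f_{kau}$ and $\mu_k$ with
(\ref{p1}), (\ref{p2}) and (\ref{p3}). We call $\rho_v$ the {\em price} of $I_v$
and $\mu_k$ the {\em mass} of class $k$. We put $f_{kau}=0$ for $u\notin W_k$.
The dual of LP$(K)$ maximizes $\sum_k\mu_k$ subject to
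$\sum_v\lambda_v\rho_v=1$ and
\begin{align}
&\sum_{u\in W_k}f_{kau}\ge\mu_k, && k\in K,\ a\in V_k,\label{d1}\\
&\sum_{k:\ a,v\in V_k}f_{kau}\le\lambda_u\rho_v,
   && 1\le a\le v\le H,\ \ 1\le u\le H.\label{d2}
\end{align}

In the instance below, each machine is shared by many groups of jobs. Only one
group will receive jobs of every class. The off-line schedule can give each of
that group's machines to it from the beginning. The algorithm learns which of
the sharing groups matters only when the machine ``opens''. The prices tell us
how many machines to keep open in each interval.

\medskip
\noindent Proof of part (ii). Multiply a rational optimal dual solution by a
common denominator. We obtain integers satisfying (\ref{d1}) and (\ref{d2}) for
which
\[
Q=\sum_k\mu_k\quad\mbox{and}\quad P=\sum_v\lambda_v\rho_v>0
\quad\mbox{satisfy}\quad Q=s(K)P>sP.
\]

{\em Machine types.} Each type has an {\em opening time} $\tau_h$ and a {\em
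closing time} $\tau_{h'}\ge\tau_h$. For each integer $\kappa\ge1$, consider the
union of the intervals $I_v$ with $\rho_v\ge\kappa$. For each of its connected
components $[\tau_h,\tau_{h'})$ we create one type of {\em level} $\kappa$,
which opens at $\tau_h$ and closes at $\tau_{h'}$. For each $h=0,\dots,H$ we
also create $Q$ {\em reserve} types, which both open and close at $\tau_h$.
Exactly $\rho_v$ types are open during $I_v$. Therefore
\begin{equation}\label{total}
\sum_{\rm types}(\tau_{h'}-\tau_h)=P.
\end{equation}

{\em Machines.} Let $N$ be a large integer. A {\em word} is a sequence
$\xi=(\xi_0,\dots,\xi_H)$ of letters from $\{1,\dots,N\}$. An {\em $h$-line} is
a set of $N$ words that agree in all positions except $h$. For each type, with
opening time $\tau_h$ say, and each $h$-line we create one machine. It is {\em
shared} by the $N$ words of the line. Thus every word shares exactly one machine
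of each type.

{\em Jobs.} Draw a word $\omega$ uniformly at random. Consider a class $k$, with
$r_k=\tau_h$ say. For every word $\xi$ that agrees with $\omega$ in positions
$0,\dots,h$ we release $\mu_k$ jobs of class $k$, which {\em belong to} $\xi$.
Such a job has processing time 1 on each machine that is shared by $\xi$ and has
closing time at least $D_k$. Elsewhere its processing time is infinite. Opening
and closing times serve only to define these data; every machine is available
at all times.

\smallskip
{\em The instance is admissible.} Fix $\omega$. Give each machine with opening
time $\tau_h$ to the unique word $\xi$ that shares it and has $\xi_h=\omega_h$.
We schedule the jobs of each word $\xi$ on machines given to $\xi$, so different
words do not interfere.

Let $a$ be the first position in which $\xi$ differs from $\omega$, with $a=H+1$
if $\xi=\omega$. If $a=0$, then $\xi$ has no jobs. Otherwise $\xi$ has $\mu_k$
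jobs of each class with $r_k\le\tau_{a-1}$, and no others. It has been given
every machine that it shares and that opens by time $\tau_{a-1}$.

First take the jobs with $D_k\le\tau_{a-1}$. Put each of them on a separate
reserve machine that opens and closes at $D_k$, and run it during $[r_k,r_k+1)$.
There are enough such machines, since $\xi$ has at most $Q$ jobs. This settles
the case $\xi=\omega$.

The remaining classes are those with $a\in V_k$. For each $u$ we provide, inside
$I_u$, a number $f_{kau}$ of unit time slots for each such class $k$. By
(\ref{d1}), class $k$ then has at least $\mu_k$ slots inside $[r_k,d_k)$, which
is enough.

For $\kappa=1,\dots,\rho_a$ there is exactly one type of level $\kappa$ that is
open during $I_a$. Its machine shared by $\xi$ has been given to $\xi$; call it
machine $\kappa$. It stays open until $D_k$, and so can process class $k$,
whenever
\[
\kappa\le\kappa_k:=\min\{\rho_v: v\in V_k,\ v\ge a\}.
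\]
Take the classes in non-increasing order of $D_k$. Hand out to them the
$\lambda_u$ slots of machine 1 in $I_u$, then those of machine 2, and so on.
Consider class $k$, and let $v$ attain the minimum defining $\kappa_k$. Every
class $k'$ taken up to and including $k$ has $a\in V_{k'}$ and $D_{k'}\ge D_k$,
and hence $v\in V_{k'}$. By (\ref{d2}), these classes need at most
$\lambda_u\rho_v=\lambda_u\kappa_k$ slots together. So class $k$ receives slots
only on machines $1,\dots,\kappa_k$, all of which can process it. We have
constructed a non-preemptive schedule that meets the off-line deadlines.

\smallskip
{\em An on-line algorithm fails.} We count only the work on the $Q$ jobs that
belong to $\omega$. Fix a type with opening time $\tau_h$, and consider the
machine of this type shared by $\omega$. Condition on the random choices of the
algorithm and on all letters of $\omega$ except $\omega_h$. This determines the
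machine. It also determines the schedule before time $\tau_h$, because the jobs
released before $\tau_h$ depend only on $\omega_0,\dots,\omega_{h-1}$. The word
$\omega$ is still uniform among the $N$ words sharing the machine. Hence the
expected time that this machine spends on jobs of $\omega$ before it opens is at
most $\tau_H/N$.

Let $Z$ be the sum of these times over all types. The number of types does not
depend on $N$, so ${\bf E}Z\to0$ as $N\to\infty$. Any work that a machine does
after it closes is late. By (\ref{total}), a successful algorithm therefore has
$Q\le s(P+Z)$, that is, $Z\ge Q/s-P>0$. By Markov's inequality this has
probability at most $\delta$ for large $N$.\eop

\subsection{Two consequences}

The proof did not use that the points $\tau_h$ are as few as possible. So
$s(K)$ does not change if further non-negative integers are added to them.

\begin{cor}\label{infinite}
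For an infinite calendar $K$, an on-line algorithm with speed $s$ that succeeds
on all finite admissible instances exists if and only if $s\ge s(K')$ for every
finite $K'\subseteq K$.
\end{cor}
Proof. Necessity follows from Theorem \ref{main}(ii). For sufficiency, exhaust
$K$ by finite calendars $K_1\subseteq K_2\subseteq\cdots$, and use the points
$\tau_h=h$ for each of them. Take feasible solutions of value $s$ with all
$y_{ka}\le1$, and extend them by zeros. All $g_{auv}$ lie in $[0,s]$, so a
subsequence of these solutions converges in every coordinate. Each of the
constraints (\ref{p2}) and (\ref{p3}) has finitely many terms and holds in the
limit. Constraint (\ref{p1}) holds in the limit for every finite partial sum,
and hence for the full sum. The procedure of Section 3.1 now applies.\eop

The next corollary is the form of the lower bound that we use below.

\begin{cor}\label{prices}
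Let $K$ be finite, let $\mu_k\ge0$, and let $0\le\rho_1\le\dots\le\rho_H$ with
$\rho_H>0$. Suppose that for every $a$ and every time interval $I$,
\begin{equation}\label{hall}
\sum\{\mu_k:\ a\in V_k,\ [r_k,d_k)\subseteq I\}\ \le\ \rho_a|I|.
\end{equation}
Then $s(K)\ge\sum_k\mu_k\big/\sum_v\lambda_v\rho_v$.
\end{cor}
Proof. Fix $a$. We distribute the mass of each class with $a\in V_k$ among the
intervals of $W_k$, where $I_u$ has capacity $\lambda_u\rho_a$. For any set of
these classes, apply (\ref{hall}) to each connected component of the union of
their windows. This gives Hall's condition, so such a distribution $f_{kau}$
exists. It satisfies (\ref{d1}). It satisfies (\ref{d2}) because
$\rho_a\le\rho_v$ for $a\le v$. After scaling we have a feasible dual
solution.\eop

{\bf Example 1 (continuation).} The masses $(2,2)$ and the prices $(1,2)$
satisfy (\ref{hall}). Hence $s(K)=4/3$.\eop

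\section{Minimizing the maximum weighted flow time}

Put $\ell_j=1/w_j$. A schedule has maximum weighted flow time at most $T$ if and
only if it meets the deadlines $r_j+\ell_jT$. We assume that all $\ell_j$ belong
to a set ${\cal L}$ known to the algorithm. The optimal value is not known. Fix
$c>0$, write $x^+=\max\{x,0\}$, and put
\[
B=1+c,\qquad \psi(\ell,L)=\min\{c\ell,\,(L-\ell)^+\}.
\]
Thus $\psi(\ell,L)$ is the length of $[\ell,B\ell]\cap[0,L]$. The problem is
invariant under shifts of time, which allows us to replace LP$(K)$ by a much
smaller program LP$({\cal L},c)$:

\medskip
\noindent Minimize $\sum_{b\in{\cal L}}\alpha_b$\\
Subject to
\begin{equation}\label{cover}
\sum_{b\in{\cal L}}\alpha_b\,\frac{\psi(\ell,Bb)}{Bb}\ge1
\ \ \mbox{for all }\ell\in{\cal L},\qquad\alpha\ge0.
\end{equation}

\begin{Theorem}\label{flow}
Let ${\cal L}$ be finite. A $c$-competitive algorithm with speed $s$ for the
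maximum weighted flow time exists if and only if $s$ is at least the optimum of
LP$({\cal L},c)$. For ${\cal L}=[1,\Delta]$, such an algorithm exists if and
only if $s\ge\sigma(\Delta,c)$, where $\sigma$ is given by (\ref{sigma}). Both
statements hold for deterministic and for randomized algorithms.
\end{Theorem}
The proof uses two lemmas and is completed in Section 4.2.

\subsection{An algorithm and a lower bound}

\begin{lem}\label{upper}
Let $\alpha$ have finite support and satisfy (\ref{cover}). Then there is a
deterministic $c$-competitive algorithm with speed $\sum_b\alpha_b$.
\end{lem}
Proof. Let $T(t)$ be the off-line optimum for the jobs released by time $t$.
From the first release on, this is a positive, non-decreasing step function. For
a released job let $A_j(t)=(t-r_j)/T(t)$. Let $X_b(t)$ be the set of released
jobs with
\[
\ell_j-b\ \le\ A_j(t)\ \le\ cb.
\]
For such a job, the window $[r_j,\,r_j+\ell_jT(t)]$ lies in
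$[t-cbT(t),\,t+bT(t)]$. By (\ref{window}) we have
$\Lambda({\bf 1}_{X_b(t)})\le BbT(t)$. So speed $\sum_b\alpha_b$ suffices for
the rates
\[
z(t)=\sum_b\frac{\alpha_b}{Bb\,T(t)}\,{\bf 1}_{X_b(t)}.
\]

Consider a job $j$ with $\ell_j=\ell$. Its rate is $G(A_j(t))/T(t)$, where
$G(x)$ is the sum of $\alpha_b/(Bb)$ over all $b$ with $\ell-b\le x\le cb$. The
function $A_j$ starts at 0, has slope $1/T(t)$ between its jumps, and jumps only
downwards. If $T$ is the final optimum, then $A_j$ is at least $c\ell$ at time
$r_j+c\ell T$. So up to that time its linear pieces cover $[0,c\ell]$.
Substituting $x=A_j(t)$ on each piece, we see that the portion allotted to the
job by then is at least
\[
\int_0^{c\ell}G(x)\,dx
=\sum_b\frac{\alpha_b}{Bb}\,\big|[\ell-b,cb]\cap[0,c\ell]\big|.
\]
The intersection has length $c\ell$ if $\ell\le b$, and length $(Bb-\ell)^+$ if
$\ell\ge b$. In both cases this is $\psi(\ell,Bb)$. By (\ref{cover}) the job is
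complete by time $r_j+c\ell T$.\eop

\begin{lem}\label{lower}
Let numbers $\mu_\ell\ge0$ be given for finitely many $\ell\in{\cal L}$, with
\begin{equation}\label{pack}
\sum_\ell\mu_\ell\,\psi(\ell,L)\le L\quad\mbox{for all }L\ge0.
\end{equation}
If $s<\mu:=\sum_\ell\mu_\ell$, then no algorithm with speed $s$ is
$c$-competitive, even a randomized one.
\end{lem}
Proof. Let $\ell_0$ be the least of the given values $\ell$. Choose $c'>c$ and a
large integer $M$ such that
\[
\rho:=\frac{c'}{c}+\frac{2\mu}{\lfloor M\ell_0\rfloor}\ <\ \frac{\mu}{s}.
\]
Let $R$ be a large integer. For each given $\ell$ and each $r=0,\dots,R-1$, the
calendar $K$ has a class
\[
\big(r,\ r+\lfloor M\ell\rfloor,\ r+\lceil c'M\ell\rceil\big).
\]
This class has mass $\mu_\ell$, and its jobs have weight $1/\ell$.

We check (\ref{hall}) with all prices equal to $\rho$. Fix $a$, $\ell$ and an
interval $I$ of length $ML$. At most $\lceil c'M\ell\rceil$ values of $r$ give a
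class with $a\in V_k$. At most $M(L-\ell)^++2$ values give a class with
$[r_k,d_k)\subseteq I$. Hence at most $(c'/c)M\psi(\ell,L)+2$ values do both. By
(\ref{pack}), the left side of (\ref{hall}) is at most $(c'/c)|I|+2\mu$. It is
zero unless $|I|\ge\lfloor M\ell_0\rfloor$. In either case it is at most
$\rho|I|$.

Corollary \ref{prices} gives $s(K)\ge R\mu/(\rho\tau_H)$. Since $\tau_H-R$ does
not depend on $R$, we have $s(K)>s$ for large $R$. Apply Theorem \ref{main}(ii)
with $\delta<1-c/c'$. The optimum of the random instance is always at most $M$.
The expected value of the algorithm is at least $(1-\delta)c'M>cM$.\eop

\subsection{Solving the program}

Proof of Theorem \ref{flow}. Let ${\cal L}$ be finite. Sufficiency is Lemma
\ref{upper}. The dual of LP$({\cal L},c)$ maximizes $\sum_\ell\mu_\ell$ subject
to the inequalities (\ref{pack}) at the points $L=Bb$, $b\in{\cal L}$. The left
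side of (\ref{pack}) vanishes at 0. It is convex from 0 to the first of these
points and between any two consecutive ones, and it is constant after the last
one. So a dual solution satisfies (\ref{pack}) for all $L$, and Lemma
\ref{lower} gives necessity.

Now let ${\cal L}=[1,\Delta]$. Write $\Delta=\gamma B^{q-1}$, with an integer
$q\ge1$ and $1\le\gamma<B$. Passing from any index $i$ to $i+1$ changes the
expression minimized in (\ref{sigma}) by $1-\Delta/B^i$. Hence the minimum is
attained at $q$, and $\sigma(\Delta,c)=q+\gamma/c$.

For sufficiency, put $\alpha_b=1$ for $b=1,B,\dots,B^{q-1}$, and add $\gamma/c$
to $\alpha_\Delta$. Let $\ell\in[1,\Delta]$, and take $i\le q-1$ with
$B^i\le\ell<B^{i+1}$. The powers of $B$ below $B^i$ contribute nothing to the
sum in (\ref{cover}). That sum therefore equals
\[
\Big(1-\frac{\ell}{B^{i+1}}\Big)+\sum_{h=i+1}^{q-1}\frac{c\ell}{B^{h+1}}
+\frac{\gamma}{c}\cdot\frac{c\ell}{B\Delta}
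=\Big(1-\frac{\ell}{B^{i+1}}\Big)
+\Big(\frac{\ell}{B^{i+1}}-\frac{\ell}{B^{q}}\Big)+\frac{\ell}{B^q}=1.
\]
Lemma \ref{upper} applies with speed $q+\gamma/c$.

For necessity, put $\mu_\ell=1$ for $\ell=\gamma,\gamma B,\dots,\gamma B^{q-1}$,
and add $\gamma/c$ to $\mu_1$. For the first $q$ values, the intervals
$[\ell,B\ell]$ do not overlap and lie to the right of $\gamma$. So these values
contribute at most $(L-\gamma)^+$ to the left side of (\ref{pack}). The added
mass contributes $(\gamma/c)\min\{c,(L-1)^+\}$, which is at most $\gamma$. This
contribution is zero for $L\le1$. For $1<L\le\gamma$ it is at most $L$, because
$\gamma(L-1)\le L(\gamma-1)\le Lc$. Thus the left side of (\ref{pack}) is at
most $(L-\gamma)^++\min\{\gamma,L\}=L$. Lemma \ref{lower} applies with
$\mu=q+\gamma/c$.\eop

\begin{cor}
Let ${\cal L}=[1,\Delta]$. With speed $s\le1$ no finite ratio is achievable.
With speed $s>1$, the best ratio is the least $c>0$ such that
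$(s-q)c(1+c)^{q-1}\ge\Delta$ for some integer $q$ with $1\le q<s$. It equals
$\Delta/(s-1)$ if $s\le2$ or $\Delta=1$. For fixed $s>1$ it is
$\Theta(\Delta^{1/(\lceil s\rceil-1)})$ as $\Delta\to\infty$.
\end{cor}
Proof. The condition restates $s\ge\sigma(\Delta,c)$. If $s\le2$, only $q=1$ is
available. If $\Delta=1$, the minimum in (\ref{sigma}) is attained at $q=1$. The
largest available index is $q=\lceil s\rceil-1$, which gives the order of
growth.\eop

The {\em stretch} of job $j$ is $(C_j-r_j)/\min_ip_{ij}$.

\begin{cor}
Suppose it is known that $\min_ip_{ij}\in[1,\Delta]$ for every job. Ratio $c$
for the maximum stretch is achievable with speed $s$ if and only if
$s\ge\sigma(\Delta,c)$.
\end{cor}
Proof. Sufficiency is the case $\ell_j=\min_ip_{ij}$ of Theorem \ref{flow}. Let
$s<\sigma(\Delta,c)$. Since $\sigma$ is continuous, we may increase $c$ and
decrease $\Delta$ so that both are rational. The values $\ell$ in the last part
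of the proof of Theorem \ref{flow} are then rational. Take a positive integer
$E$ such that every $E/\ell$ is an integer. In the instance of Lemma
\ref{lower}, multiply all times by $E$, and cut each job of weight $1/\ell$ into
$E/\ell$ jobs of length $\ell$. The optimal maximum stretch is at most $EM$. A
schedule of the pieces is a schedule of the original jobs in which a job may run
on several machines at once, and Theorem \ref{main}(ii) allows this. So the
expected maximum stretch of the algorithm is at least
$(1-\delta)c'EM>cEM$.\eop

\begin{cor}
Suppose that jobs have deadlines $d_j$ with $U\le d_j-r_j\le\Delta U$, where $U$
and $\Delta$ are known. Speed $\sigma(\Delta,1)$ suffices to meet on-line all
deadlines of every instance that is feasible at speed 1. No smaller speed
suffices for all $U$. If $\Delta$ is a power of 2, this speed is exactly
$2+\log_2\Delta$.
\end{cor}
Proof. Run the algorithm of Theorem \ref{flow} with $c=1$ and
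$\ell_j=(d_j-r_j)/U$, using the constant $U$ in place of $T(t)$. For the lower
bound take the instance of Lemma \ref{lower}, with its off-line deadlines, and
put $U=M$. A job that misses its on-line deadline also misses its off-line
one.\eop

\section{Minimizing the makespan}

For a speed $s>0$, define a continuous function $\varphi$ by
\begin{equation}\label{delay}
\varphi(\theta)=1\ \ \mbox{for }\theta\le0,\qquad
\varphi'(\theta)=-\varphi(\theta-1)/s\ \ \mbox{for }\theta>0.
\end{equation}
Explicitly,
$\varphi(\theta)=1+\sum_{i\ge1}(-1/s)^i\big((\theta-i+1)^+\big)^i/i!$. The
following lemma is a case of a classical oscillation criterion for delay
equations (see \cite{gl}). We include the short proof.

\begin{lem}\label{zero}
The function $\varphi$ has a zero if and only if $s<e$.
\end{lem}
Proof. Let $s\ge e$. For $\theta\le0$ we have
$\varphi(\theta-1)<e\varphi(\theta)$. If $\varphi$ had a zero, this inequality
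would first become an equality at some $\theta_1$ before the first zero. Up to
$\theta_1$ we would have $\varphi'>-\varphi$, so $e^\theta\varphi(\theta)$ would
be strictly increasing. This gives $\varphi(\theta_1-1)<e\varphi(\theta_1)$, a
contradiction.

Let $s<e$, and suppose that $\varphi$ stays positive. Then it is non-increasing,
so $\varphi'\le-\beta\varphi$ on $(0,\infty)$ with $\beta=1/s$. If such an
inequality holds for all large $\theta$, then eventually
$\varphi(\theta-1)\ge e^\beta\varphi(\theta)$. By (\ref{delay}) it then holds
for all large $\theta$ with $e^\beta/s\ge(e/s)\beta$ in place of $\beta$. Thus
$\beta$ can be made arbitrarily large, and
$\varphi(\theta-\frac12)/\varphi(\theta)\to\infty$. On the other hand,
(\ref{delay}) gives
$\varphi(\theta)\ge\varphi(\theta)-\varphi(\theta+\frac12)
\ge\varphi(\theta-\frac12)/(2s)$ for $\theta>0$, a contradiction.\eop

For $s<e$, let $\theta_0$ be the first zero of $\varphi$, and put
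$c(s)=1-\varphi(\theta_0+1)$. For $s\ge e$, put $\theta_0=\infty$ and $c(s)=1$.

\begin{Theorem}\label{makespan}
For every speed $s>0$ there is a deterministic $c(s)$-competitive algorithm for
the makespan. No algorithm, even a randomized one, has a smaller ratio. In
particular, ratio 1 is achievable if and only if $s\ge e$.
\end{Theorem}
Proof. Put $t(\theta)=1-\varphi(\theta)$. Then $t(\theta)=0$ for $\theta\le0$,
and
\begin{equation}\label{time}
s\,t'(\theta)=\varphi(\theta-1)=1-t(\theta-1)>0
\qquad\mbox{for }0<\theta<\theta_0+1.
\end{equation}
Hence $t$ maps $[0,\theta_0)$ increasingly onto $[0,1)$. (If $\theta_0=\infty$,
the positive non-increasing function $\varphi$ tends to 0 by (\ref{delay}).) If
$s<e$, then $c(s)=t(\theta_0+1)>1$.

\smallskip
{\em The algorithm.} At any time, let $X$ be the set of released unfinished
jobs. Process every job of $X$ at the rate $s/\Lambda({\bf 1}_X)$. Here
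$\Lambda$ refers to the original processing times, not the remaining ones.

For the analysis, choose the unit of time so that the optimal makespan is 1.
Every release time is then $r_j=t(\eta_j)$ for a unique
$\eta_j\in[0,\theta_0)$. We claim that $C_j\le t(\eta_j+1)$, which is at most
$c(s)$. Suppose not, and take a violating job $j$ with the least release time.
Let $\eta_j<\theta<\eta_j+1$. A job $j'$ released before $t(\theta-1)$ has
$\eta_{j'}<\theta-1<\eta_j$, so it is complete by time $t(\theta)$. Hence, at
time $t(\theta)$, all jobs of $X$ have release times at least $t(\theta-1)$. The
optimal schedule processes them inside $[t(\theta-1),1]$. By (\ref{window}) and
(\ref{time}), the rate of job $j$ at time $t(\theta)$ is at least
$1/t'(\theta)$. Integrating over $\eta_j<\theta<\eta_j+1$, we find that the job
is complete by time $t(\eta_j+1)$, a contradiction.

\smallskip
{\em The lower bound.} A single short job with a large release time shows that
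no ratio below 1 is achievable. So let $s<e$. We first construct prices and
masses in continuous time. Define a price $\rho$ on $[0,c(s)]$ and a mass
density $\nu$ on $[0,1]$ by
\[
\rho(t(\theta))=\varphi(\theta_0-\theta)\ \ (0\le\theta\le\theta_0+1),\qquad
\nu(t(\eta))=\rho(t(\eta+1))\ \ (0\le\eta\le\theta_0).
\]
Both functions are continuous and non-decreasing, and $\rho=1$ on $[1,c(s)]$.
Put $F(x)=\int_0^{\min\{x,1\}}\nu$. We claim that
\begin{equation}\label{identity}
F(t(\theta))-F(t(\theta-1))=\varphi(\theta_0-\theta)\,\varphi(\theta-1)
\qquad\mbox{for }0\le\theta\le\theta_0+1.
\end{equation}
Both sides are continuous and vanish at $\theta=0$. For $0<\theta<\theta_0$ and
$\theta\ne1$, by (\ref{delay}) and (\ref{time}), both have the derivative
\[
\varphi(\theta_0-\theta-1)\,t'(\theta)-\varphi(\theta_0-\theta)\,t'(\theta-1).
\]
For $\theta>\theta_0$ the first term disappears on both sides. This proves
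(\ref{identity}).

Fix $x=t(\theta)$. On $[0,1]$ the function $r\mapsto F(r)+\rho(x)(1-r)$ has the
derivative $\nu(r)-\rho(x)$. This is non-positive before $r=t(\theta-1)$ and
non-negative after it. At that point the function equals $F(x)$, by
(\ref{identity}). Therefore
\begin{equation}\label{density}
F(x)-F(r)\le\rho(x)(1-r)\qquad\mbox{for all }x,r\in[0,1].
\end{equation}
Moreover, (\ref{time}) and (\ref{identity}) give
\begin{equation}\label{value}
s\int_0^{c(s)}\rho
=\int_0^{\theta_0+1}\big(F(t(\theta))-F(t(\theta-1))\big)\,d\theta
=\int_{\theta_0}^{\theta_0+1}F(t(\theta))\,d\theta=F(1).
\end{equation}

Now let $1<c'<c(s)$, and let $M$ be a large integer. For $r=0,\dots,M-1$, the
calendar $K$ has the class $(r,M,\lceil c'M\rceil)$, with mass
$M\big(F(\frac{r+1}{M})-F(\frac rM)\big)$. For $a\le M$ give the interval
$I_a=[a-1,a)$ the price $\rho(a/M)$. Give the last interval
$[M,\lceil c'M\rceil)$ the price 1. For $a\le M$, condition (\ref{hall}) follows
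from (\ref{density}) with $x=a/M$. For the last interval it is the same
condition as for $a=M$. By Corollary \ref{prices} and (\ref{value}),
\[
\liminf_{M\to\infty}s(K)\ \ge\ F(1)\Big/\int_0^{c'}\rho\ >\ s.
\]
For large $M$, Theorem \ref{main}(ii) gives a random instance with optimal
makespan at most $M$, on which the algorithm has expected makespan at least
$(1-\delta)c'M$. Let $\delta\to0$ and $c'\to c(s)$.\eop

{\bf Example 2.} For $s\le1$ we have $\varphi(\theta)=1-\theta/s$ on $[0,s]$,
so $\theta_0=s$ and
\[
c(s)=1+\frac1s\int_{s-1}^{s}\varphi=\frac1s+\frac12.
\]
For $s=2$ we find $\theta_0\approx2.74$ and $c(2)\approx1.04$. So machines twice
as fast are not enough to match the off-line makespan.\eop

\section{Concluding remarks}

We have seen that the cost of not knowing future jobs is determined by the
release times and deadlines alone, once the machines and processing times are
arbitrary. An optimal on-line algorithm only has to mix solutions of the
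off-line program of Lawler and Labetoulle, with coefficients that are fixed
before the first job arrives.

Three questions remain. First, our hard instances have a number of machines
exponential in the number of intervals $I_u$. Our results do not determine the
thresholds for a fixed number of machines.

Second, Theorem \ref{main} takes the deadlines as given, whereas in an
optimization problem they depend on the unknown optimum. For the objectives of
Sections 4 and 5 this costs nothing, but we do not claim that in general. A
natural next case is the maximum lateness, in the form $\max_j(C_j+q_j)$ with
delivery times $q_j\ge0$.

Third, our algorithms may return a job to the same machine many times. This is
forbidden in the model without job splitting of Vakhania \cite{vak} and of
Lenstra and Vakhania \cite{lv}. All our lower bounds hold in that model, since
their off-line schedules are non-preemptive. We do not know the exact thresholds
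there.

\end{document}
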